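# Optimal Multi-Budget Pruning: Nonconvex Separable Integer Programs in Time Almost Linear in the Largest Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned network usually has to meet several budgets at once, such as limits on its nonzero weights (NNZ) and its floating-point operations (FLOPs). The FALCON framework treats this as a combinatorial problem. It solves the magnitude-based version approximately and the second-order version without a global guarantee. We solve both to global optimality under any fixed number of budgets, the second when the Hessian is block diagonal. For $p$ weights, $L$ distinct cost vectors and Hessian blocks of size $b$, the time is $2^{O(b)}\tilde O(p+L\,D^{1+\varepsilon})$, where $D$ is the largest minor of the cost matrix. Under NNZ and FLOP budgets, $D$ is the largest FLOP cost of a weight. The exponent of $D$ is optimal under the Strong Exponential Time Hypothesis (SETH), and exponential dependence on $b$ is necessary under the Exponential Time Hypothesis (ETH).

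The result follows from a deterministic algorithm for integer programs with arbitrary, possibly nonconvex, separable objectives. For bounded integer linear programs with $m$ equations, $L$ variables and coefficients at most $\Delta$, it takes time $\tilde O(L\,\Delta^{m+\varepsilon})$. Earlier bounds with this exponent of $\Delta$ carry a factor $L^{m+1}$.

## 1 INTRODUCTION

Memory, latency and energy limit the deployment of neural networks, and one weight contributes differently to each. Pruning for deployment is therefore a problem with several budgets. FALCON (Meng et al., 2024) imposes NNZ and FLOP budgets together and observes that the weights fall into few groups of equal cost. Its magnitude pruning step is an integer linear program, solved by rounding a relaxation with a bounded gap. Its main problem minimizes a quadratic model of the loss, whose Hessian is block diagonal in the implementation. This is handled by a first-order method whose convergence is left open, as is the extension to other resources.

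These problems are integer programs with few constraints. Consider $m$ equations, with $m$ fixed, in $L$ bounded variables with coefficients at most $\Delta$. Exact methods mostly use (i) dynamic programming over partial sums or (ii) proximity to the relaxed optimum. The first gives time $L^{m+1}\Delta^m$ (Rohwedder and Węgrzycki, 2025). The second gives $L\,\Delta^{m(m+1)}$ (Eisenbrand and Weismantel, 2020) and, for one constraint, $L+\Delta^2$ (Bringmann, 2024; Jin, 2024). Chen et al. (2026a) recently lowered the exponent of $\Delta$ to $2m+\varepsilon$. They then lowered it to $(\rho+\varepsilon)m$, where $\rho$ is the exponent of $(\min,+)$-convolution (Chen et al., 2026b). That route reaches $m$ only if convolution has an almost linear algorithm.

All these bounds concern linear objectives. Second-order pruning is different, because the loss of a block need not be convex in the number of weights it keeps. With one budget it is a multiple-choice knapsack problem, for which Pawlewicz (2026) gives a bound quartic in the largest cost range of a block.

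In this paper we obtain the exponent $m+\varepsilon$ with a single factor of $L$, without fast convolution and for nonconvex objectives. We also replace $\Delta^m$ by the largest minor $D\le m!\,\Delta^m$.

**Contributions** Our results are as follows.

- We minimize an arbitrary separable function of variables with range at most $b$, subject to $m$ equations with $L$ distinct columns. Beyond near-linear preprocessing, this takes time $2^{O(b)}\tilde O(L\,D^{1+\varepsilon})$ (Theorem 3.1).
- We deduce globally optimal magnitude pruning and block-diagonal second-order pruning under any fixed number of budgets, with no budget exceeded (Theorem 4.1).
- We show that the dependence on $D$ and on $b$ is essentially optimal (Proposition 4.2).

The proof uses several known ideas: Macbeath regions and their packing property (Macbeath, 1952; Ewald et al., 1970), flat lattice directions (Lenstra, 1983), dissociated sets (Tao and Vu, 2006), and absorption (Rödl et al., 2006). Additive exchange arguments for knapsack appear in Bringmann (2024) and Jin (2024). Seddighin and Seddighin (2026) apply lattice reduction to relations among knapsack weights. The new element is a recursion that repeatedly either shrinks the state space or adds an equation to the problem.

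Our results are theoretical. The hidden constants are large, and we report no experiments. For linear objectives with $L>\Delta^{(\rho-1)m}$, the bound of Chen et al. (2026b) can be better than ours.

## 2 PROBLEM FORMULATION

**Budgets and groups** The $p$ weights are divided into $L$ groups. Each nonzero weight in group $l$ consumes a vector $a_l\in\mathbb Z_{\ge0}^m$ of resources. A weight vector is *feasible* if its total consumption is at most a given budget vector. NNZ and FLOP budgets correspond to $a_l=(1,f^l)$, where $f^l$ is the FLOP cost of a weight in group $l$.

**Pruning objectives** *Magnitude pruning* maximizes the total score of the retained weights, given an integer score for each. *Second-order pruning* minimizes
$$\ell(w)=q^\top(w-\bar w)+\tfrac12(w-\bar w)^\top H(w-\bar w)$$
over feasible $w$. The data are rational, and $H$ is positive definite and includes any ridge term. We assume that $H$ is block diagonal, with blocks of size at most $b$ that each lie in one group. This is the structure used in Meng et al. (2024, Appendix B.1).

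**The block integer program** More generally, let each of $L$ groups have a vector $a_l\in\mathbb Z^m$ and a set of *blocks*. Block $i$ has a variable $x_i\in\{0,\dots,u_i\}$, with $u_i\le b$, and an arbitrary integer loss table $\varphi_i$. We write $a_i$ for the vector of its group, $Ax=\sum_i a_ix_i$, and $x[l]$ for the sum of the $x_i$ in group $l$. The problem is
$$\mathrm{OPT}(t)=\min\Big\{\sum_i\varphi_i(x_i):Ax=t\Big\}.\tag{BIP}$$

A group may be given by listing its blocks, and $n$ denotes the total number of listed blocks. A group may instead be *linear*: it consists of identical blocks with range $\{0,1\}$, whose number is given in binary. A bounded integer linear program in $L$ variables thus has $L$ linear groups and $n=0$.

We assume that the $a_l$ span $\mathbb R^m$, and let $D$ be the largest absolute value of their $m\times m$ minors. The number $\beta\ge2$ bounds $\log_2(n+L)$ and the bit length of every input number.

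**A motivating example** Take vectors $(1,1)$, $(1,f)$ and $(1,f+1)$. The group totals of two solutions of $Ax=t$ differ by a multiple of $(1,-f,f-1)$. A relaxed optimum can therefore be about $f$ weights away from every solution. But the first group hardly moves, and once it is set aside the other two have determinant one.

For a second example, take one budget with all costs congruent to $1$ modulo $f$. The number of retained weights is then fixed modulo $f$, and adding it as an equation strengthens the relaxation. Our algorithm uses two operations, modeled on these examples.

## 3 A RECURSIVE SOLVER FOR THE BLOCK INTEGER PROGRAM

Fix $m$ and $\varepsilon>0$, and put
$$\delta=\frac{\varepsilon}{4m+6},\qquad Q=\lceil D^\delta\rceil(2^b\beta)^{c_0},\qquad P=Q^4,\qquad M=\operatorname{lcm}(1,\dots,b)=2^{O(b)}.$$
Appendix A.1 fixes integers $\kappa=\Theta(\log Q)$ and $\omega=Q^{o(1)}$ with $\omega\ge\kappa$. It also perturbs the tables to remove ties.

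We write $X\lesssim Y$ if $X\le(2^b\beta\omega)^cY$ for a constant $c=c(m,\varepsilon)$. The integer constant $c_0$ is chosen last. It makes $Q$ large and makes each of the finitely many hidden factors at most $Q^{1/4}$. Two thresholds $W,\Gamma\lesssim1$ are fixed in Lemmas A.6 and A.8.

For an origin-symmetric polytope $K\subset\mathbb R^d$, let $N(K)=|K\cap\mathbb Z^d|$. A *frame* $\tilde K$ is the convex hull of some linearly independent vectors and their negatives, such that $\tilde K\subseteq K\subseteq2d\tilde K$.

### 3.1 The Relaxed Problem

A *call* receives a set $J$ of groups whose vectors $a_l\in\mathbb Z^d$ span $\mathbb R^d$, a point $t_0$, and a symmetric polytope $E$ with
$$Pa_l\in E\quad\text{for all }l\in J.\tag{1}$$
It returns $\mathrm{OPT}(t)$, for these groups and vectors, at every *target* $t\in(t_0+E)\cap\mathbb Z^d$.

Let $\psi_i$ be the convex envelope of $\varphi_i$, with value $+\infty$ outside $[0,u_i]$. It consists of linear *pieces* and equals $\varphi_i$ at its breakpoints, which include both endpoints. Define
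$$g(t)=\min\Big\{\sum_i\psi_i(x_i):Ax=t,\ x\text{ real}\Big\}.$$
When $g(t)<\infty$, fix a minimizer $x^*$ and a subgradient $\pi$ of $g$ at $t$. Let $o_i$ be the smallest minimizer of $\varphi_i(x)-(\pi\cdot a_i)x$. The *reduced losses* are
$$r_i(v)=\varphi_i(o_i+v)-\varphi_i(o_i)-(\pi\cdot a_i)v,$$
and $\bar r_i$ is defined likewise with $\psi_i$. Thus $0\le\bar r_i\le r_i$, and both vanish at $0$. Write $r$ and $\bar r$ for the sums over blocks. Duality gives $\bar r(x^*-o)=0$ and
$$\sum_i\psi_i(x_i)=g(t)+\pi\cdot(Ax-t)+\bar r(x-o).\tag{2}$$
For integer $x$, the same identity holds with $\varphi_i$ and $r$.

We measure how far the target can move at small cost by the symmetric polytope
$$R(t,h)=\{u:\ g(t+u)+g(t-u)-2g(t)\le h\}.$$
It is the projection of a Macbeath region of the epigraph of $g$. We use the *levels* $h=h_0,h_0/2,h_0/4,\dots$, where $h_0=1+\sum_i(\max\varphi_i-\min\varphi_i)$.

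### 3.2 Thin, Flat and Wide Levels

Fix $(t,h)$ and let $R=R(t,h)$. The pair is **thin** if $Q^2a_l\notin\tilde R$ for some $l\in J$. Otherwise we proceed as follows, with
$$n_1=2\kappa^3\omega Q+M^d,\qquad\gamma=\frac{h}{4b\kappa n_1}.$$

**Cheap moves** Block $i$ is *cheap* if one of its pieces has slope within $\gamma$ of $\pi\cdot a_i$. It then has a step $\mu_i$ from $o_i$ to an adjacent breakpoint, with $1\le|\mu_i|\le b$ and $r_i(\mu_i)\le b\gamma$. We call $\mu_ia_i$ its *move*. Every other block satisfies $\bar r_i(v)\ge\gamma|v|$. For each group, list the moves of $\kappa^2n_1+1$ cheap blocks, or of all of them if there are fewer.

**Generators** We remove sets $B_1,B_2,\dots$ from the list. To form $B_j$, scan the remaining moves. Add a move unless lattice reduction writes it as an integer combination of the current $B_j$ with coefficients at most $\omega$ in absolute value. This test succeeds whenever coefficients in $\{0,\pm1\}$ exist. Hence $B_j$ is *dissociated*, meaning that its subset sums are distinct. It also generates every later move with coefficients at most $\omega$.

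Form these sets in batches of $n_1$. Stop after the first batch whose first set generates the same lattice as the set following the batch. Let the columns of $G\in\mathbb Z^{d\times k}$ be that following set, and put $\Lambda=G\mathbb Z^k$.

Let $J'$ consist of the groups that have a listed move outside the batches. For $l\in J'$, write one such move as $\mu a_l=Gu$ with $u\in\mathbb Z^k$ and $\|u\|_\infty\le\omega$, and put $U_l=u/\mu$. Then $GU_l=a_l$ and $MU_l\in\mathbb Z^k$. For $v$ supported on the blocks of $J'$, write $Uv=\sum_lU_l\,v[l]$.

**The width test** Define
$$Y^+=\{Uv+e:\ v\text{ supported on }J',\ \bar r(v)\le h,\ \|e\|_\infty\le Q,\ G(Uv+e)\in R\},$$
and $Y=Y^+\cap\ker G$. The *width* of $Y$ along $\xi$ is $\max\{\xi\cdot x:x\in Y-Y\}$. Among the $\xi\in\mathbb Z^k$ outside the row space of $G$, find one whose width is within a factor $\omega$ of the minimum. The pair is **flat** if this width is at most $\omega W$. Otherwise, or if no such $\xi$ exists, it is **wide**.

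For a flat pair, Lemma A.7 supplies a vector $\theta\in\mathbb R^d$, and we put
$$c_l=\xi\cdot U_l,\qquad y_l=c_l-\theta\cdot a_l\qquad(l\in J').$$
The integers $Mc_l$ form the new equation.

**Algorithm 1: Solve$(J,t_0,E)$**

1. If $d=0$, minimize each group separately and return.
2. For each target $t$ with $g(t)<\infty$, find the first level $h(t)$ that is thin or flat. All other targets are infeasible.
3. While some such target $t_c$ is uncovered, make it a *center*. Let $h=h(t_c)$, $R=R(t_c,h)$ and $C=R\cap E$. Cover the targets $t\in t_c+C/2$ with $h(t)=h$. Perform steps 4–6 with the data of $(t_c,h)$.
4. If the center is thin, set
$$J''=\{l\in J:Pa_l\in\tilde R\},\qquad a'_l=a_l,\qquad E'=C.$$
If it is flat, set
$$J''=\{l\in J':Pa_l\in\tilde R,\ P|y_l|\le1\},\qquad a'_l=(a_l,Mc_l),$$
$$E'=\{(u,s):u\in C,\ |s-M\theta\cdot u|\le M\}.$$
5. Let $V=\operatorname{span}\{a'_l:l\in J''\}$. Call Solve on $J''$ with vectors $a'_l$, point $\sum_{l\in J''}a'_lx^*[l]$ and polytope $\Gamma(E'\cap V)$, using a basis of the integer points of $V$ as coordinates. In the flat case, minimize the returned values over the added coordinate.
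6. Add the groups of $J\setminus J''$ one at a time by dynamic programming, allowing $|x[l]-x^*[l]|\le\Gamma P$. When the groups included so far form the set $I$, keep only the states in $\sum_{l\in I}a_lx^*[l]+2d\Gamma\tilde C$. Report the final values at the covered targets.

The recursive call satisfies (1) by the choice of $J''$.

### 3.3 Theoretical Results

**Theorem 3.1.** *For every fixed $m\ge1$ and $\varepsilon>0$, a deterministic algorithm finds an optimal solution of (BIP), or reports infeasibility, in time*
$$\big(n+L\,D^{1+\varepsilon}\big)\,(2^b\beta)^{O(1)}.$$
*The constants depend only on $m$ and $\varepsilon$. In particular, bounded integer linear programs with $m$ equations, $L$ variables and coefficients at most $\Delta$ in absolute value can be solved in time $L\,\Delta^{m+\varepsilon}\beta^{O(1)}$.*

The proof is in Appendices A and B. At a wide level, an exchange argument halves the bound on the reduced loss of an optimum outside a small set of blocks. The first level that is not wide therefore locates the optimum well enough for step 6. A thin center then shrinks the state space. A flat center either shrinks it or raises its dimension while barely increasing its size. This can happen only a constant number of times.

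## 4 OPTIMAL PRUNING UNDER SEVERAL BUDGETS

In this section $D\ge1$ is the largest absolute value of a minor, of any order, of the cost matrix $(a_1,\dots,a_L)$. The number $\beta$ also bounds $\log_2p$.

**Theorem 4.1.** *Fix the number of budgets and $\varepsilon>0$.*

*(a) Magnitude pruning can be solved exactly in time $(p+LD^{1+\varepsilon})\beta^{O(1)}$.*

*(b) For any $\eta\in(0,1)$, second-order pruning admits an algorithm that returns a feasible $w$ with $\ell(w)$ within $\eta$ of the global minimum, in time*
$$(p+LD^{1+\varepsilon})\,2^{O(b)}\big(\beta+\log(1/\eta)\big)^{O(1)}.$$

*Under NNZ and FLOP budgets, $D=\max_lf^l$.*

Part (a) is also useful when the Hessian is dense. Each iteration of FALCON's first-order method is a magnitude pruning problem (Meng et al., 2024, Lemma 4.1), and its authors note that convergence calls for summable errors in these steps. After rounding the scores, part (a) attains error $\eta$ at a cost polylogarithmic in $1/\eta$.

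The matching lower bounds follow from known hardness results.

**Proposition 4.2.** *Let $\varepsilon>0$.*

*(a) Under SETH, magnitude pruning with NNZ and FLOP budgets cannot be solved in time $D^{1-\varepsilon}2^{o(p)}\beta^{O(1)}$. For each fixed $m$, 0-1 programs with $m$ equations and $L$ variables cannot be solved in time $\Delta^{m-\varepsilon}(L\beta)^{O(1)}$.*

*(b) Under ETH, the factor $2^{O(b)}$ in Theorem 4.1(b) cannot be replaced by $2^{o(b)}$.*

## 5 Conclusions and Discussion

A fixed number of budgets can be enforced exactly, together with a nonconvex block loss, at a cost almost linear in one determinant. Three questions remain. The first is whether the dependence on $b$ can be polynomial once the loss tables are supplied. This matters because FALCON's experiments use blocks of 2000 weights. The second is whether blocks may contain weights with different cost vectors. The third is whether a simplified form of the width test is useful in practice.

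## A Proofs of the Main Theorems and Supporting Lemmas

### A.1 Tools and Preliminaries

We use the following published results.

- **(T1)** If a compact convex set in dimension $k$ has width greater than $ck^2$ along every nonzero vector of the dual lattice, then every translate of it contains a lattice point. Here $c$ is absolute (Kannan and Lovász, 1988).
- **(T2)** Shortest and closest lattice vectors in dimension $k$ can be approximated within $2^{o(k)}$ in deterministic polynomial time (Schnorr, 1987; Micciancio and Goldwasser, 2002, Chapter 2).
- **(T3)** Every sequence of more than $M(1+k\ln M)$ elements of $(\mathbb Z/M)^k$ has a nonempty zero-sum subsequence. This is due to van Emde Boas and Kruyswijk; see Alford et al. (1994, Theorem 1.1). By pigeonhole, $M^k$ elements also suffice.
- **(T4)** Separation and linear optimization over rational polyhedra are polynomially equivalent. They yield an ellipsoid that approximates a polytope within a factor polynomial in the dimension (Grötschel et al., 1988). In fixed dimension, the integer points of an explicit polytope can be listed in polynomial time per point (Lenstra, 1983).

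By deleting zero-sum subsequences repeatedly, (T3) gives a short subsequence with the same sum as the whole sequence.

Set $d_0=m+\lceil20m+4/\delta\rceil+1$ and $N_0=Q^{5m+1/\delta+d_0/2}$. Section A.5 shows by induction that every call has $d\le d_0$ and $N(E)\le N_0$. Until then, we consider one call with these properties.

**Perturbation** Number the blocks $1,\dots,\bar n$, where $\bar n\le2^{O(\beta)}$. Take an integer $Z>2(d_0+1)N_0\bar n^{d_0}$ and put $\nu_i=\sum_{j=0}^{d_0}(iZ)^j$. Replace $\varphi_i(x)$ by $Z'\varphi_i(x)+\nu_ix$, for an integer $Z'>bMN_0\sum_i\nu_i$. An optimum of the new tables is an optimum of the old ones. The new entries need only $O(\beta+\log Q)$ bits.

**Lemma A.1.** *Let $K\subset\mathbb R^d$ be a symmetric polytope and $s\ge1$.*

*(a) Every translate of $sK$ contains at most $(4s+1)^dN(K)$ integer points.*

*(b) Suppose $\mathbb R^d$ is spanned by integer vectors $a$ with $sa\in K$. Then $s^jN(K\cap V)\lesssim N(K)$ for every subspace $V$ of codimension $j$.*

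*Proof.* By a volume argument, $(4s+1)^d$ translates of $K/2$ cover $sK$. Differences of integer points in one translate lie in $K$, which gives (a).

For (b), choose $j$ of the vectors that are independent modulo $V$. Add their combinations with coefficients in $\{0,\dots,\lfloor s\rfloor\}$ to the integer points of $K\cap V$. The results are distinct points of $(j+1)K$, so (a) applies. ∎

**Lemma A.2.** *(a) For a suitable $\kappa=\Theta(\log Q)$, every dissociated set of moves has at most $\kappa$ members. So does every strictly decreasing chain of lattices generated by moves.*

*(b) For every $\pi$, at most $d$ blocks have a piece whose slope is within $\gamma_0=1/(2M(d_0+1)N_0)$ of $\pi\cdot a_i$.*

*Proof.* The parallelepiped spanned by $d$ of the vectors $a_l$ lies in $E$. Hence all their $d\times d$ minors are at most $N_0$.

(a) The subset sums of $j$ moves lie in $jE$. If they are distinct, then $2^j\le(4j+1)^dN_0$, so $j=O(\log Q)$.

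A lattice generated by moves has index at most $b^dN_0$ among the integer points of its span. To see this, extend a maximal independent set of its moves to a basis of $\mathbb R^d$ using vectors $a_l$, and take the determinant. Along a strictly decreasing chain, either the rank drops or this index at least doubles.

(b) Take $d+1$ such blocks, with slopes $\sigma_i$. By Cramer's rule there is a nonzero integer relation $\sum\alpha_ia_i=0$ with $|\alpha_i|\le N_0$. (If the vectors do not span, apply the rule to a minimal dependent subset completed by other $a_l$.)

By the Vandermonde determinant, some integer $\sum_i\alpha_ii^j$ with $j\le d_0$ is nonzero. All these integers are less than $Z/2$ in absolute value, so $0<|\sum\alpha_i\nu_i|<Z'/M$. The unperturbed slopes lie in $M^{-1}\mathbb Z$. Therefore $\sum\alpha_i\sigma_i$ is a nonzero element of $M^{-1}\mathbb Z$. But it equals $\sum\alpha_i(\sigma_i-\pi\cdot a_i)$, whose absolute value is at most $1/(2M)$. ∎

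By (T2) and (T4), one integer $\omega=2^{o(\kappa)}=Q^{o(1)}$ serves both tests in Section 3.2. The first is a closest vector problem in the lattice of integer relations of $B_j$. The second is a shortest vector problem in the dual of $\mathbb Z^k\cap\ker G$, which is the projection of $\mathbb Z^k$ onto $\ker G$.

We will use two consequences of Lemma A.2. First, $x^*$ and $o$ differ in at most $d$ blocks, so $\|x^*-o\|_1\le db$. Second, there are at most $\kappa$ batches, holding at most $\kappa^2n_1$ moves. The list of a group outside $J'$ was therefore not truncated, and **every cheap block outside $J'$ belongs to a batch**.

### A.2 Geometry of the Relaxation

**Lemma A.3.** *Let $R=R(t,h)$.*

*(a) If $t'\in t+R/2$, then $R/3\subseteq R(t',h)\subseteq2R$.*

*(b) If $\bar r(x-o)\le2h$ and $Ax\in t+R$, then $\sum_{i\in I}a_i(x_i-x_i^*)\in3R$ for every set $I$ of blocks.*

*Proof.* Put $\bar g(u)=g(t+u)-g(t)-\pi\cdot u\ge0$. By (2), this is the minimum of $\bar r(x-o)$ subject to $Ax=t+u$. Convexity gives $R(t,sh)\subseteq sR(t,h)$ for $s\ge1$, at every $t$.

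(a) Write $t'=t+u/2$ with $u\in R$. For $v\in R$,
$$\bar g\big(\tfrac{u+v}2\big)+\bar g\big(\tfrac{u-v}2\big)\le\bar g(u)+\tfrac h2\le\tfrac32h.$$
So $v/2\in R(t',3h/2)$, and hence $v/3\in R(t',h)$.

For $v\in R(t',h)$, write $\pm\frac23v=\frac23(\frac u2\pm v)+\frac13(-u)$. Then
$$\bar g(\tfrac23v)+\bar g(-\tfrac23v)\le\tfrac23\big(2\bar g(\tfrac u2)+h+\bar g(-u)\big)\le\tfrac43h.$$
Hence $v/2\in R$.

(b) Let $u=Ax-t$, and let $s$ be the sum in question. Choose $x'$ with $Ax'=t-u$ and $\bar r(x'-o)\le h$. Let $x^1$ agree with $x$ on $I$ and with $x^*$ elsewhere. Let $x^2$ agree with $x^*$ on $I$ and with $x$ elsewhere.

The points $(x^1+x^*)/2$ and $(x^2+x')/2$ have images $t+s/2$ and $t-s/2$. Their reduced losses total at most $3h/2$. Thus $s/2\in\frac32R$. ∎

**Lemma A.4.** *Suppose $(t,h)$ is not thin, and let $X$ be a set of $\lesssim Q$ blocks. Every $u\in R/2$ equals $Av$ for some $v$ with $\bar r(v)\le h$ that is supported on the blocks of $J'$ outside $X$. In particular, the vectors of $J'$ span $\mathbb R^d$ and $G$ has rank $d$.*

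*Proof.* Let $T$ be the compact convex set of such vectors $Av$. For $u\in R$, choose an unrestricted $v$ with $\bar r(v)\le h$ and $Av=u+A(x^*-o)$.

The $\ell_1$-mass of $v$ on blocks that are not cheap is at most $h/\gamma\lesssim Q$. Its mass on $X$ and on the batches is also $\lesssim Q$. These blocks include all the forbidden ones. Since $a_l\in R/Q^2$ for every $l$, the forbidden blocks and $x^*-o$ together contribute a vector in $R/2$.

Thus $R\subseteq T+R/2$. Comparing support functions gives $R/2\subseteq T$. Finally, $R$ is full-dimensional because it contains every $a_l$. ∎

If $d\ge1$, every level $h\le\gamma_0$ is thin. Otherwise at most $d$ blocks would be cheap, by Lemma A.2(b). The first batch would then exhaust the nonzero moves, contradicting $\operatorname{rank}G=d$. So step 2 examines $O(\beta+\log Q)\lesssim1$ levels.

### A.3 Wide and Flat Levels

**Lemma A.5.** *Take more than $2\kappa^3\omega Q$ sets from the last batch. There is $\sigma\in\Lambda$ such that $\sigma+Ge$ is a subset sum of their moves for every $e\in\mathbb Z^k$ with $\|e\|_\infty\le Q$.*

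*Proof.* From the union of these sets, successively remove $2\kappa^2\omega Q$ maximal dissociated subsets. Each has at most $\kappa$ elements, so one of the original sets, say $B$, is untouched.

By maximality, each element of $B$ is a difference of two subset sums of each removed subset, and so is its negative. Assign $\kappa\omega Q$ removed subsets to each element of $B$ and each sign. In each of them, select the part being subtracted. Let $\sigma$ be the total selected. Switching one removed subset to its other part adds the signed element to which it is assigned.

The vector $Ge$ is an integer combination of $B$ with coefficients at most $\kappa\omega Q$, so these switches reach $\sigma+Ge$. All moves of the last batch lie in $\Lambda$ by the stopping rule. Hence $\sigma\in\Lambda$. ∎

The next lemma is the main step. Put $n_2=\kappa^2n_1+4b\kappa n_1+M^d\lesssim Q$.

**Lemma A.6.** *For a suitable $W\lesssim1$, the following holds. Let $(t,h)$ be wide, let $z$ be an optimal integer solution for $t$, and put $v=z-o$. Suppose that*
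$$\sum_{i\notin X}r_i(v_i)\le h,$$
*where $|X|$ is at most $n_2$ times the number of levels. Then some $X'\supseteq X$ with $|X'\setminus X|\le n_2$ satisfies $\sum_{i\notin X'}r_i(v_i)\le h/2$.*

*Proof.* We build a competing solution that agrees with $z$ on a small set and has reduced loss at most $h/2$ elsewhere.

*Step 1: the blocks that are kept.* Let $\mathcal B$ be the set of blocks in the last batch. Form $X_1$ by adding to $X$ all blocks in batches, and all blocks with $v_i\ne0$ that are not cheap. At most $h/\gamma$ of the latter lie outside $X$.

Consider the blocks with $v_i\ne0$ that lie in $\mathcal B$ or outside $X_1$. Those outside $X_1$ belong to $J'$. In both cases $Ma_i\in\Lambda$. The group $M^{-1}\Lambda/\Lambda$ has order $M^d$. So some set $X_2$ of fewer than $M^d$ of these blocks has the same sum $\sum v_ia_i$ modulo $\Lambda$ as all of them. Put
$$X'=X_1\cup X_2,\qquad X_3=(X_1\setminus\mathcal B)\cup X_2,\qquad\tau=\sum_{i\notin X_3}v_ia_i.$$
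Then $|X'\setminus X|\le n_2$ and $\tau\in\Lambda$. The competitor will agree with $z$ on $X_3$.

Apply Lemma A.5 to the sets of the last batch that avoid $X_2$, obtaining $\sigma$. Both $\sigma$ and $\tau=A(x^*-o)-\sum_{i\in X_3}v_ia_i$ are combinations of the $a_l$ of total mass $\lesssim Q$. Therefore
$$\tau-\sigma\in\Lambda\cap R/16.$$

*Step 2: a fractional replacement.* Call a vector *admissible* if it is supported on the blocks of $J'$ outside $X'$. Let
$$Y'=\{U\tilde v+e:\ \tilde v\text{ admissible},\ \bar r(\tilde v)\le h/4,\ \|e\|_\infty\le Q/2,\ G(U\tilde v+e)=\tau-\sigma\}.$$
By Lemma A.4 and scaling, some admissible $v^0$ has $Av^0=2(\tau-\sigma)$ and $\bar r(v^0)\le h/4$.

Given $x\in Y$, move the contribution of the blocks in $X'$ into the term $e$. This writes $x=Uv^1+e^1$ with $v^1$ admissible, $\bar r(v^1)\le h$ and
$$\|e^1\|_\infty\le Q+\omega b|X'|\le K_1Q.$$
Here $4\le K_1\lesssim1$, and $K_1$ does not depend on $W$. By convexity, $Uv^0/2+x/(2K_1)\in Y'$. Thus $Y'$ contains a translate of $Y/(2K_1)$.

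The affine space $\{x:Gx=\tau-\sigma\}$ contains an integer point, because $\tau-\sigma\in\Lambda$. Since the pair is wide, $Y$ has width greater than $W$ along every nonzero dual vector of $\mathbb Z^k\cap\ker G$. Take $W=2K_1c\kappa^2$. Then (T1) gives a point
$$\zeta=U\tilde v+e\in Y'\cap\mathbb Z^k.$$
If $\ker G=0$, the affine space is one integer point, and the same conclusion holds.

*Step 3: rounding.* Suppose more than $k$ coordinates of $o+\tilde v$ lie inside pieces. Move them in a direction that preserves $U\tilde v$ and does not increase $\bar r$, until one reaches a breakpoint. Repeat until at most $k$ remain, and reset those entries of $\tilde v$ to zero. The vector is now integral, and $r=\bar r$ on it.

Apply (T3) in $M^{-1}\mathbb Z^k/\mathbb Z^k$ and reset at most $M(1+k\ln M)$ more entries to zero. This gives $v'$ with $Uv'\in\mathbb Z^k$ and $r(v')\le h/4$. All the resets together change $U\tilde v$ by $\lesssim1$ in each coordinate. Hence $e'=\zeta-Uv'$ is integral, $\|e'\|_\infty\le Q$, and
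$$Av'+(\sigma+Ge')=\tau.$$

*Step 4: comparison.* By Lemma A.5, moves in $\mathcal B\setminus X_2$ realize $\sigma+Ge'$. Their reduced loss is at most $\kappa n_1b\gamma=h/4$. Together with $v'$, they replace $v$ outside $X_3$, preserve the target, and have reduced loss at most $h/2$. By (2) and the optimality of $z$, we get $\sum_{i\notin X_3}r_i(v_i)\le h/2$. Since $X_3\subseteq X'$, the lemma follows. ∎

**Lemma A.7.** *For a flat pair there is $\theta\in\mathbb R^d$ such that $|\xi\cdot x-\theta\cdot Gx|\lesssim1$ on $Y^+$. Moreover, $|y_l|\lesssim1/Q$ for $l\in J'$, and the vectors $(a_l,Mc_l)$, $l\in J'$, span $\mathbb R^{d+1}$.*

*Proof.* Let $x,x'\in Y^+$ satisfy $Gx=Gx'=u$. Lemma A.4 gives $x''\in Y^+$ with $Gx''=-u/2$. Both $(x+2x'')/3$ and $(x'+2x'')/3$ lie in $Y$, so $\xi\cdot(x-x')\le3\omega W$.

By linear programming duality, some $\theta$ satisfies $\xi\cdot x-\theta\cdot Gx\le3\omega W$ on all of $Y^+-Y^+$. Since $0\in Y^+$, the first claim follows.

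The set $Y^+$ contains $(Q/\omega)U_l$ and $Q$ times each unit vector. Hence $|y_l|\lesssim1/Q$, and $|\xi_j-\theta\cdot G_j|\lesssim1/Q$ for every column $G_j$.

Each $G_j$ is a move $\mu a_l$ with $l\in J'$. The number $\xi_j-\mu c_l$ lies in $M^{-1}\mathbb Z$ and has absolute value $\lesssim1/Q$, so it is zero. The span of the vectors $(a_l,c_l)$ thus contains every $(G_j,\xi_j)$. These span $\mathbb R^{d+1}$, because $G$ has rank $d$ and $\xi$ is outside its row space. ∎

### A.4 Correctness of Algorithm 1

**Lemma A.8.** *Let $t$ be covered by the center $t_c$, and let $z$ be optimal for $t$. Put $\chi_l=z[l]-x^*[l]$, where $x^*$ is the relaxed solution at $t_c$. For a suitable $\Gamma\lesssim1$:*

*(a) $\sum_{l\notin J''}|\chi_l|\le\Gamma P$;*

*(b) $\sum_{l\in I}\chi_la_l\in\Gamma C$ whenever $J''\subseteq I\subseteq J$;*

*(c) $\sum_{l\in J''}\chi_la'_l\in\Gamma E'$.*

*Proof.* Let $h=h(t)=h(t_c)$ and $R=R(t_c,h)$. At the target $t$, the reduced loss of $z$ is at most $h_0$. Starting with $X=\emptyset$, apply Lemma A.6 at each level before $h$. We obtain a set of $\lesssim Q$ blocks outside which this loss is at most $h$. Reset those blocks to the point $o$ associated with $t$, and call the result $\hat z$. By (2) and the subgradient inequality,
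$$\sum_i\varphi_i(\hat z_i)\le g(A\hat z)+h.\tag{3}$$

If $h=h_0$, then $\hat z=z$. Otherwise $(t,2h)$ is not thin, and Lemma A.3(a) gives
$$Q^2a_l\in R(t,2h)\subseteq2R(t,h)\subseteq4R.$$
In both cases, every partial sum of $\sum_ia_i(z_i-\hat z_i)$ lies in $R/2$. In particular, $A\hat z\in t_c+R$.

From now on, $o$, $r$ and $\bar r$ refer to $t_c$. Put $\hat v=\hat z-o$. Equations (2) and (3) give $\bar r(\hat v)\le r(\hat v)\le2h$. Lemma A.3(b) then shows that
$$\sum_{l\in I}\chi_la_l\in4R\qquad\text{for every }I\subseteq J.\tag{4}$$

Write the vectors $\chi_la_l$ in the coordinates given by the frame $\tilde R$. Each coordinate is at most $2d$ in absolute value on $R$. Splitting by sign in (4), its absolute values sum to at most $16d$. The norm with unit ball $\tilde R$ is the $\ell_1$-norm in these coordinates. Therefore
$$\sum_{l:\,Pa_l\notin\tilde R}|\chi_l|\le16d^2P.$$
This proves (a) for a thin center.

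Now let the center be flat. The vectors $z-x^*$ and $\hat v$ differ by $\lesssim Q$ in $\ell_1$-norm. A block outside $J'$ either lies in a batch or is not cheap. Hence $\sum_{l\notin J'}|\chi_l|\lesssim Q$.

For $I\subseteq J'$, let $\hat v_I$ be the restriction of $\hat v$ to the groups in $I$. Lemma A.3(b), together with $\|x^*-o\|_1\le db$ and $Q^2a_l\in R$, gives $A\hat v_I\in4R$. Thus $U\hat v_I/4\in Y^+$, and Lemma A.7 gives $|\sum_{l\in I}y_l\hat v[l]|\lesssim1$. Splitting by sign and using $|y_l|\lesssim1/Q$, we obtain
$$\sum_{l\in J'}|y_l|\,|\chi_l|\lesssim1.\tag{5}$$
The groups with $P|y_l|>1$ therefore contribute $\lesssim P$ to $\sum|\chi_l|$. This completes (a).

The sum in (b) equals $(t-t_c)-\sum_{l\notin I}\chi_la_l$. By (1) and the bound just proved, it lies in a dilate of $E$ by a factor $\lesssim1$. It also lies in $4R$, so (b) holds after enlarging $\Gamma$. Part (c) follows from (b) with $I=J''$, together with (5) in the flat case. ∎

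Suppose the recursive call is correct. By (c), its targets include the one reached by the restriction of $z$ to $J''$. By (a) and (b), step 6 keeps every transition and state used by $z$. The reported value is thus at most $\mathrm{OPT}(t)$. Every finite table entry is the loss of an integer solution, so equality holds, and infeasible targets receive $+\infty$.

### A.5 Proof of Theorem 3.1

**The first call** Find a basis among the $a_l$ in which every $a_l$ has coordinates in $[-2,2]$. It suffices to exchange basis vectors while this more than doubles the determinant. Let $E_0$ be the set of points with coordinates in $[-2P,2P]$, and let $t_0$ be the input target. Then (1) holds, and
$$N(E_0)\le(4P+1)^mD\le Q^{5m+1/\delta}.$$

**The depth is constant** Give each call the potential $\Phi=N(E)\,Q^{-d/2}$. By (1), $N(E)\ge(P/d)^d$ for $d\ge1$, so always $\Phi\ge1$. We claim that each recursive call has potential $\lesssim\Phi/\sqrt Q$. By Lemma A.1(a), the dilation by $\Gamma$ can be ignored.

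*Thin center.* Some vector $a=a_l$ has $2dQ^2a\notin R$, so $4dQ^2a\notin2C$. The sets
$$4dQ^2s\,a+(C\cap\mathbb Z^d),\qquad s=0,\dots,\lfloor Q^2/(4d)\rfloor,$$
are disjoint and lie in $2E$. Hence $N(C)\lesssim N(E)/Q^2$, which proves the claim if $V=\mathbb R^d$. If $V$ has codimension $j\ge1$, Lemma A.1(b) gives $N(C\cap V)\lesssim N(E)/P^j$. The new potential is then $\lesssim\Phi\,Q^{-7j/2}$.

*Flat center.* Here $N(E')\le(2M+1)N(C)\lesssim N(E)$. By Lemma A.7, the vectors $a'_l$ with $l\in J'$ span $\mathbb R^{d+1}$, and $sa'_l\in E'$ for some $s\gtrsim Q$. If $V$ has codimension $j\ge0$ in $\mathbb R^{d+1}$, then $N(E'\cap V)\lesssim N(E)/Q^j$. The new dimension is $d+1-j$, so the new potential is $\lesssim\Phi\,Q^{-(j+1)/2}$.

Each recursive call therefore divides the potential by at least $Q^{1/4}$ and raises the dimension by at most one. By induction, the depth is at most $20m+4/\delta$, and every call has $d\le d_0$ and $N(E)\le N_0$. Section A.4 now proves correctness by induction from the last calls.

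**The total size barely grows** Take two centers $t,t'$ of the same level in one call, with $t$ chosen first and with polytopes $C,C'$. Suppose $t+C/14$ meets $t'+C'/14$. Applying Lemma A.3(a) at a common point gives $C'\subseteq6C$. Then $t'\in t+C/2$, so $t'$ would already have been covered.

These sets are therefore disjoint, and they lie in $t_0+2E$. Summing over the $\lesssim1$ levels and using Lemma A.1(a),
$$\sum_{\text{centers}}N(C)\lesssim N(E).\tag{6}$$
The polytope passed to a recursive call has $\lesssim N(C)$ integer points. As the depth is constant, the sum of $N(E)$ over all calls is $\lesssim N(E_0)$.

**Running time** Appendix B shows that preprocessing takes time $(n+L)(b+\beta)^{O(1)}$, and that one call takes time $\lesssim LP\,N(E)$ apart from its recursive calls. The total for all calls is
$$\lesssim LP\,N(E_0)\lesssim L\,D\,Q^{4m+4},$$
which is at most $L\,D^{1+\varepsilon}(2^b\beta)^{O(1)}$. Backtracking recovers a solution. For integer linear programs, remove redundant equations and use $D\le m!\,\Delta^m$, rescaling $\varepsilon$. ∎

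### A.6 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1.* For each budget, add a linear slack group with zero loss whose vector is the corresponding unit vector. The budgets become equations. The maximal minors of the new matrix are, up to sign, the minors of the cost matrix. For columns $(1,f^l)$, these are $1$, $f^l$ and $f^l-f^{l'}$.

For (a), make each weight a block whose loss is minus its score when it is retained, and apply Theorem 3.1 with $b=1$.

For (b), $\ell$ is a sum over Hessian blocks. Let $\varphi_i(j)$ be the minimum contribution of block $i$ with at most $j$ nonzero weights. Solving one linear system per support computes all these values in time $p\,2^b(b\beta)^{O(1)}$. Since costs are nonnegative, (BIP) with these tables has the same optimum as the pruning problem. Round the tables down to multiples of $\eta/p$, scale them to integers, and apply Theorem 3.1. Rounding lowers the loss of any solution by at most $\eta$ and does not affect feasibility. ∎

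*Proof of Proposition 4.2.* (a) Under SETH, Subset Sum with $p$ numbers and target $T$ has no algorithm running in time $T^{1-\varepsilon}2^{o(p)}$ (Abboud et al., 2019). Discard numbers above $T$. Use each remaining number as both a score and a FLOP cost, with FLOP budget $T$ and NNZ budget $p$. Then $D\le T$, and the optimum equals $T$ exactly when the answer is yes.

For $m$ equations, write the numbers in base $\Delta=\lceil(T+1)^{1/m}\rceil$, use one equation per digit, and try all $(p+1)^{m-1}$ vectors of carries.

(b) Take a graph on $b$ vertices with adjacency matrix $B$. Use one block with $q=0$, $\bar w=\mathbf 1$, $H=(I-B/(2b))^{-1}$ and NNZ budget $b-j$. By the Schur complement formula, setting a set $S$ of $j$ weights to zero has optimal loss
$$\tfrac12\mathbf 1^\top\big(I-B_{SS}/(2b)\big)^{-1}\mathbf 1.$$
Expand the inverse as a series with nonnegative entries. The loss is $j/2$ if $S$ is independent, and at least $j/2+1/(2b)$ otherwise. Accuracy $\eta=1/(4b)$ therefore decides Independent Set, which has no $2^{o(b)}$ algorithm under ETH (Impagliazzo et al., 2001). ∎

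## B Algorithmic Details

**Group tables** Step 6 needs the minimum loss of each group as a function of its total $x[l]$. In a linear group, the perturbed slopes increase with the block index and are polynomial in it. Slopes and prefix sums can thus be evaluated directly.

For a listed group, sort all pieces by slope and sweep through them. After each prefix, the blocks sit at breakpoints $o_i$ that minimize $\varphi_i(x)-\sigma x$ for a common $\sigma$. Every possible total exceeds $\sum o_i$ by an amount in $[0,b]$ for some prefix. For this total, take an optimum that differs from $o$ in as few blocks as possible.

No nonempty set of the nonzero differences sums to zero, since undoing them would not increase the loss. Order the differences so that all partial sums stay in $[-b,b]$. These partial sums are distinct, so there are at most $2b$ differences. By an exchange argument, only the $2b$ cheapest blocks for each step size are needed. Search trees maintain these blocks during the sweep, and a dynamic program on $O(b^2)$ blocks gives each table entry and a solution attaining it. The total time is $(n+L)(b+\beta)^{O(1)}$.

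**Polytopes** Minimizing $\sum_i\psi_i(x_i)$ plus a linear function of the group totals takes one binary search per group. This gives linear optimization, in time $\lesssim L$, over the epigraph of $g$ and over $\{(Uv,s):\bar r(v)\le s\}$.

Every polytope in the algorithm has dimension $O(\log Q)$. Because the recursion depth is constant, each arises from these sets and explicit polytopes by a constant number of products, intersections and linear maps. All bit lengths are therefore polynomial in $\beta+\log Q$. By (T4), membership, optimization, and the computation of $\pi$, $\xi$ and $\theta$ each take time $\lesssim L$. The vector $x^*$ is obtained from $\pi$ by solving for the at most $d$ tied blocks.

A frame is found by exchanging vectors while this more than doubles their determinant, using linear optimization. Once a frame is known, testing membership in it takes time $\lesssim1$. Integer points are listed within dilated frames, which by Lemma A.1(a) contain at most a constant factor more points.

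**One call** Within a group, the pieces that make a block cheap form an interval of the sorted list. The moves are thus listed in time $\lesssim LQ$. There are $\lesssim Q$ sets $B_j$, and each needs one test for each of at most $2bL$ distinct moves. Classifying a pair $(t,h)$ therefore takes time $\lesssim LQ$, and step 2 takes time $\lesssim LQ\,N(E)$.

For one center, step 6 has at most $L$ stages, with $\lesssim N(C)$ states per stage and $\lesssim P$ transitions per state. Covering targets and preparing the recursive call take time $\lesssim L\,N(C)$. By (6), the whole call takes time $\lesssim LP\,N(E)$, as claimed.
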